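\documentclass[10pt]{article}

\usepackage{charter}
\usepackage{fullpage}
\usepackage{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}

\def\defn{\,\triangleq\,}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Tsf{\mathsf{T}}
\def\Gsf{\mathsf{G}}
\def\prox{\mathsf{prox}}
\def\res{\mathsf{res}}
\def\diag{\mathsf{diag}}
\def\signSGD{\mathsf{signSGD}}
\def\signProx{\mathsf{signProx}}
\def\eps{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large Beyond Separable Regularizers: A Cube-Root Dimension Barrier\\ for Deterministic Proximal Algorithms in $\ell_1$-Geometry}
\author{Claude}
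\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\signProx$ algorithm of Xu and Kamilov approaches stationarity in the $\ell_1$-norm at a rate that depends on the sum $\Lambda$ of the coordinatewise smoothness constants, but not on the dimension $n$. The assumptions behind this rate force the regularizer to be separable. We prove that no deterministic algorithm, compressed or not, extends the rate to general convex regularizers accessed through their proximals. Let $\Delta$ bound the initial gap, let $\eps$ be the target accuracy, and put $S=\Lambda\Delta/\eps^2$. For large $n$ and up to logarithmic factors, the optimal number of proximal calls is $n^{1/3}S$ for nonconvex data-fidelity terms when $\ln^7 n\le S\le n^{2/3}$, and $(nS)^{1/3}$ for convex ones when $\ln^7 n\le S\le n^2$. The lower bounds hold without noise, for a known diagonal quadratic data term, and with arbitrary adaptive step sizes. The matching upper bounds treat the data term as known and count only proximal calls.
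\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Many reconstruction and learning tasks amount to minimizing a composite objective
\begin{equation}
\label{Eq:Objective}
f(x)=d(x)+r(x),\qquad x\in\R^n,
\end{equation}
with a smooth data-fidelity term $d$ and a convex regularizer $r$. Proximal algorithms access $r$ through
$$
\prox_{\gamma r}(y)\defn\mathop{\mathsf{arg\,min}}_{x\in\R^n}\left\{\tfrac12\|x-y\|_2^2+\gamma r(x)\right\},
$$
and their progress is often measured by the gradient mapping $\Gsf(x)\defn(x-\prox_{\gamma r}(x-\gamma\nabla d(x)))/\gamma$. In Euclidean geometry the regularizer is free: for every closed convex $r$, the proximal-gradient method has the rate that gradient descent has for $d$ alone~\cite{Beck2017}.

Sign-based methods use a different geometry. The analysis of $\signSGD$~\cite{Bernstein2018} assigns a smoothness constant $L_i$ to each coordinate and bounds the $\ell_1$-norm of the gradient in terms of $\|L\|_1$. Xu and Kamilov~\cite{Xu2018} carried this over to~\eqref{Eq:Objective}. In the absence of noise, their one-bit method $\signProx$ satisfies
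\begin{equation}
\label{Eq:XK}
\frac1T\sum_{t=1}^T\|\Gsf(x^{t-1})\|_1\le\frac{4}{\sqrt T}\left[\|L\|_1(f(x^0)-f^\ast)+1\right]
\end{equation}
after $T$ proximal calls, where $f^\ast$ is the minimum of $f$. The dimension does not appear. However, their Assumption~2(c) requires
\begin{equation}
\label{Eq:Separable}
|\nabla r(x)_i-\nabla r(y)_i|\le L_i|x_i-y_i|\qquad\text{for all } i,x,y.
\end{equation}
The $i$th partial derivative of $r$ then depends only on $x_i$, so $r$ is a sum of univariate functions. This excludes total variation, which is the regularizer in their experiments. The Euclidean theory suggests that~\eqref{Eq:Separable} should be removable, perhaps by a different algorithm.

The standard attempts to remove it lose a power of $n$. Write $S=\|L\|_1\Delta/\eps^2$, where $\Delta$ bounds the initial gap and $\eps$ is the target $\ell_1$-accuracy. Converting norms in the Euclidean bound gives $O(nS)$ calls. A variable-metric method~\cite{Chouzenoux2014} takes $O(S)$ steps, but each step is a proximal in a diagonal metric. Efficient procedures for scaled proximals rely on special structure in $r$ or in the metric~\cite{Friedlander2016,Becker2018}. For general $r$, an inner Douglas--Rachford loop~\cite{Lions1979,Giselsson2017} leads to $\widetilde O(n^{1/2}S)$ calls, where the tilde hides logarithms. For convex $d$, acceleration with regularization gives $\widetilde O((nS)^{1/2})$.

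The existing lower bounds do not say whether any such loss is necessary. Those for nonconvex gradient oracles~\cite{Carmon2020}, convex proximal oracles~\cite{Woodworth2016}, and nonconvex composite problems~\cite{Hamaguchi2026} are Euclidean. The last of these is closest to our setting, and it establishes a deterministic proximal complexity of $\Theta(\eps^{-2})$. In $\ell_1$-geometry, Tao, Yu, and Zhang~\cite{Tao2026} give lower bounds for the particular methods $\signSGD$ and SGD, without a regularizer.

We show that a polynomial loss is unavoidable for deterministic algorithms, and that its exponent is $1/3$. When $n$ is large and $S$ lies in the ranges of Corollary~\ref{Cor:Complexity}, the optimal number of proximal calls is $\widetilde\Theta(n^{1/3}S)$. Xu and Kamilov also ask how much convexity of $d$ can help. We answer the noiseless minimax form of this question: the optimal number becomes $\widetilde\Theta((nS)^{1/3})$. Cube-root rates are known for gradient oracles in other mismatched geometries, namely for quadratics with bounded Hessian trace~\cite{Liu2023} and for Euclidean-smooth convex functions on the $\ell_1$-ball~\cite{Guzman2015,Loginov2026}. In our problem the smooth term is known and the difficulty lies in the regularizer. The main new construction reuses about $n^{1/3}$ coordinates of high curvature so that their cost is paid about $S$ times.

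\section{Main results}
\label{Sec:Results}

We first fix the problem class and the way calls are counted. We then state the lower bounds and the upper bounds that match them.

\subsection{Optimization with a proximal oracle}

\begin{assumption}
\label{As:Class}
An instance with parameters $\Lambda,\Delta>0$ satisfies the following conditions:
\begin{enumerate}[label=(\alph*)]
\item The objective $f=d+r$ attains a finite minimum $f^\ast$, and the starting point satisfies $f(x^0)-f^\ast\le\Delta$.
\item The function $d$ is differentiable, and there is a nonnegative vector $L$ with $\|L\|_1=\Lambda$ such that
$$|d(y)-d(x)-\nabla d(x)^\Tsf(y-x)|\le\frac12\sum_{i=1}^nL_i(y_i-x_i)^2,\qquad\forall x,y\in\R^n.$$
\item The function $r$ is closed, proper, and convex.
\end{enumerate}
\end{assumption}
\noindent
Condition (b) is the one used in~\cite{Bernstein2018}. It follows by integration from the condition on $d$ in~\cite{Xu2018}.

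\begin{definition}
The \emph{$\ell_1$-residual} of $x$ is
$$\res(x)\defn\inf\{\|\nabla d(x)+s\|_1: s\in\partial r(x)\}.$$
A \emph{deterministic proximal algorithm} is given $d$, $L$, $\Delta$, and $x^0$. In each \emph{call} it chooses $y\in\R^n$ and $\gamma>0$, as arbitrary functions of what it has seen, and receives $\prox_{\gamma r}(y)$. After its last call it outputs a point of $\R^n$.
\end{definition}
\noindent
For differentiable $r$ we have $\res(x)=\|\nabla f(x)\|_1$. The model places no limit on memory, precision, or computation, and makes no linear-span assumption. It contains $\signProx$ and its uncompressed counterpart when the regularizer has a single component, since there is then no sampling noise.

\subsection{Theoretical analysis}

\begin{theorem}
\label{Thm:Lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\Lambda,\Delta>0$, and let $T$ be an integer with $n^{1/3}\le T\le cn/\ln^2n$. Fix a deterministic proximal algorithm that makes at most $T$ calls.
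\begin{enumerate}[label=(\roman*)]
\item There is an instance satisfying Assumption~\ref{As:Class} on which the output, and every point returned by a proximal call, satisfies
$$\res(x)\ge\frac{c\,n^{1/6}}{\ln^{3/2}n}\sqrt{\frac{\Lambda\Delta}{T}}.$$
\item There is an instance satisfying Assumption~\ref{As:Class} with convex $d$ on which all these points satisfy
$$\res(x)\ge\frac{c\,n^{1/2}}{\ln^{3}n}\sqrt{\frac{\Lambda\Delta}{T^3}}.$$
\end{enumerate}
In both instances, $d$ is a diagonal quadratic and $\nabla r$ is $\|L\|_\infty$-Lipschitz in the Euclidean norm. The bounds remain valid if a call may instead request $r(y)$ and $\nabla r(y)$.
\end{theorem}

\noindent
We prove this in Section~\ref{Sec:Proof1}. The instances satisfy all of Assumption~1 of~\cite{Xu2018}, and all of its Assumption~2 except~\eqref{Eq:Separable}. The bounds also apply to the gradient mapping. Indeed, if $\gamma\le1/\|L\|_\infty$ and $x^+=\prox_{\gamma r}(x-\gamma\nabla d(x))$, then $\nabla f(x^+)=(I-\gamma\nabla^2d)\Gsf(x)$, and so $\|\Gsf(x)\|_1\ge\res(x^+)/2$. For $\Lambda=\Delta=1$, every summand in~\eqref{Eq:XK} can therefore exceed the right-hand side by a factor of order $n^{1/6}/\ln^{3/2}n$ once~\eqref{Eq:Separable} is dropped.

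\begin{theorem}
\label{Thm:Upper}
Let $0<\eps\le\sqrt{\Lambda\Delta}$ and $S=\Lambda\Delta/\eps^2$. Under Assumption~\ref{As:Class}, a deterministic proximal algorithm finds a point with $\res(x)\le\eps$ using
\begin{enumerate}[label=(\roman*)]
\item $O\big(n^{1/3}S\ln^2(2nS)\big)$ calls in general;
\item $O\big((nS)^{1/3}\ln^2(2nS)\big)$ calls if $d$ is convex.
\end{enumerate}
\end{theorem}

\noindent
We prove this in Section~\ref{Sec:Proof2}. Here $d$ need not be separable and $r$ need not be smooth. The algorithm computes centroids of truncated Gaussians, so the theorem bounds proximal calls and not running time.

\begin{corollary}
\label{Cor:Complexity}
For sufficiently large $n$, the optimal worst-case number of calls with which a deterministic proximal algorithm reaches $\res(x)\le\eps$ under Assumption~\ref{As:Class} is
$$\widetilde\Theta(n^{1/3}S)\quad\text{if }\ln^7n\le S\le n^{2/3}.$$
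For convex $d$ it is
$$\widetilde\Theta((nS)^{1/3})\quad\text{if }\ln^7n\le S\le n^2.$$
\end{corollary}
\noindent
The lower bounds follow from Theorem~\ref{Thm:Lower} with $T=\lfloor c'n^{1/3}S/\ln^3n\rfloor$ and $T=\lfloor c'(nS)^{1/3}/\ln^2n\rfloor$, respectively, for a small absolute constant $c'>0$.

\section{Illustration of the hard instance}
\label{Sec:Illustration}

This section describes the nonconvex instance informally, ignoring constants and logarithms. The proofs do not rely on it. We give $k\approx n^{1/3}$ \emph{heavy} coordinates the curvature $n/k$ and the remaining \emph{light} coordinates the curvature $-1$, so that $\Lambda\approx n$. The regularizer confines the light block to mixtures $\sum_j\alpha_ja_j$ of hidden vertices $a_1,\dots,a_N$. It also ties the heavy block to the corresponding mixture $\sum_j\alpha_jv_j$ of hidden unit vectors.

The light block rewards moving the distribution $\alpha$ toward larger indices. The heavy block is expensive unless $\alpha$ is spread over about $k$ indices. A good descent step therefore advances $\alpha$ by about $k$ indices. The Euclidean proximal does not see the high curvature, and we arrange that it uncovers only one new vertex per call, whatever its step size.

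The obstacle is that $N$ can be far larger than $k$. New vectors $v_j\in\R^k$ then cannot be orthogonal to all earlier calls. We impose exact orthogonality only on a sliding window. Vertices beyond the window are hidden by a cost that grows linearly with $j$. This cost is large enough to dominate random correlations, yet too small to stop the descent.

\section{Conclusion}
\label{Sec:Conclusion}

The dimension-free guarantee of $\signProx$ does not extend to general convex regularizers, even with exact and uncompressed proximals. For deterministic algorithms, and in the ranges of Corollary~\ref{Cor:Complexity}, we have determined the optimal number of calls up to logarithms for both nonconvex and convex data terms. Our lower bounds do not cover algorithms that randomize their calls. That case, and accuracies beyond the stated ranges, remain open.

\section{Appendix}
\label{Sec:Appendix}

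\subsection{Proof of Theorem~\ref{Thm:Lower}}
\label{Sec:Proof1}

We use a resisting oracle~\cite{Nemirovsky1983} to build a polyhedral function, and smooth it by a Moreau envelope, in the spirit of~\cite{Guzman2015}. We also use the fact that a mixture of few orthonormal vectors cannot be short, which is familiar from lower bounds for Frank--Wolfe methods~\cite{Jaggi2013}.

\paragraph{Parameters.}
Let $\ell=\lceil\ln n\rceil$. In the two cases of the theorem, set
\begin{align*}
\text{(i)}\quad&\chi=1, & h&=\lfloor n^{1/3}/(2^{15}\ell)\rfloor, & W&=2^{15}h\ell, & E&=h;\\
\text{(ii)}\quad&\chi=0, & h&=T+1, & W&=2^{15}h\ell, & E&=n/(4W^2\ell).
\end{align*}
In both cases, define
$$k=16W\ell,\quad N=h+T+1+W,\quad\kappa=\frac nk,\quad m=\frac{E}{32\sqrt\ell},\quad\tau=\frac{E}{8W},\quad\eps_0=\frac{E}{96}\sqrt{\frac{n}{W\ell}}.$$
For large $n_0$ and small $c$, we have
\begin{equation}
\label{Eq:Parameters}
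k+2N\le n/2,\qquad E\le n/(4W^2\ell),\qquad E\le\sqrt{n/W}.
\end{equation}
In case (i), these follow from $n^{1/3}/2\le W\le n^{1/3}\le T$ and $N\le3T$. In case (ii), they follow from $k=2^{19}(T+1)\ell^2$, $N\le2W$, and $W^3\ge n$.

\paragraph{The family of instances.}
Write $z=(z',z'')\in\R^{n-k}\times\R^k$ for the light and heavy blocks. We will choose orthonormal vectors $u_1,\dots,u_N\in\R^{n-k}$ and unit vectors $v_1,\dots,v_N\in\R^k$. Set
\begin{equation}
\label{Eq:Gram}
a_j\defn u_j+3\sum_{i<j}u_i,\qquad\text{so that}\qquad a_i^\Tsf a_j=9\min\{i,j\}-6-2\cdot\mathbf 1[i=j].
\end{equation}
Let $A$ and $V$ be the matrices with columns $a_j$ and $v_j$. The matrix $A$ has full column rank. Let $\mathcal S_t$ be the set of probability vectors in $\R^N$ supported on $\{1,\dots,t\}$. Define the polyhedral convex function
$$
\varphi(z)\defn\begin{cases}m\|z''-V\alpha\|_1+\tau\sum_jj\alpha_j&\text{if }z'=A\alpha\text{ with }\alpha\in\mathcal S_N,\\+\infty&\text{otherwise.}\end{cases}
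$$
Put $H=\diag(-\chi I_{n-k},\kappa I_k)$ and $F(z)=\frac12z^\Tsf Hz+\varphi(z)$. With $\gamma_0=1/(2\kappa)\le1/4$, the instance is
$$d(x)=\tfrac12x^\Tsf H(I-\gamma_0H)^{-1}x,\qquad r(x)=\min_z\left\{\varphi(z)+\frac{\|x-z\|_2^2}{2\gamma_0}\right\}.$$
The diagonal of $\nabla^2d$ has entries $-\chi/(1+\gamma_0\chi)$ and $2\kappa$. We take $L_i=1$ on the light block and $L_i=2\kappa$ on the heavy block. Then $\|L\|_1\le3n$, the gradient of $r$ is Lipschitz with constant $1/\gamma_0=\|L\|_\infty$, and $d$ is convex in case (ii).

For $y\in\R^n$ and $\gamma\ge0$, let $z=\prox_{(\gamma+\gamma_0)\varphi}(y)$, $s=(y-z)/(\gamma+\gamma_0)\in\partial\varphi(z)$, and $x=z+\gamma_0s$. The optimality conditions give
\begin{equation}
\label{Eq:Transfer}
x=\prox_{\gamma r}(y),\quad\nabla r(x)=s,\quad r(x)=\varphi(z)+\tfrac{\gamma_0}{2}\|s\|_2^2,\quad(I-\gamma_0H)\nabla f(x)=Hz+s.
\end{equation}
The choice $\gamma=0$ gives $x=y$. Hence each call of the algorithm, including a request for $r(y)$ and $\nabla r(y)$, can be answered from one proximal point $z$ of $\varphi$ and the value $\varphi(z)$.

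\paragraph{The resisting oracle.}
For $y=(y',y'')$ and $\gamma>0$, let
$$\psi_\gamma(w)\defn\min_{p\in\R^k}\left\{m\|p\|_1+\frac{\|w-p\|_2^2}{2\gamma}\right\}.$$
This function is convex, its gradient is $(1/\gamma)$-Lipschitz, and $\|\nabla\psi_\gamma\|_\infty\le m$. Minimizing first over $z''$ shows that $\prox_{\gamma\varphi}(y)=(A\alpha,y''+\gamma\lambda)$, where $\alpha$ is the unique minimizer over $\mathcal S_N$ of
\begin{equation}
\label{Eq:Reduced}
\Phi(\alpha)\defn\frac{\|A\alpha-y'\|_2^2}{2\gamma}+\tau\sum_jj\alpha_j+\psi_\gamma(V\alpha-y''),\qquad\text{and}\qquad\lambda=\nabla\psi_\gamma(V\alpha-y'').
\end{equation}

To \emph{draw} a vector from a subspace of dimension $M$ means to fix an orthonormal basis $b_1,\dots,b_M$ and take $M^{-1/2}\sum_i\pm b_i$ with independent uniform signs. At step $t=1,\dots,N$, the oracle receives a pair $(y_t,\gamma_t)$ and proceeds as follows.
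\begin{enumerate}
\item It draws $u_t$ from the orthogonal complement of $u_1,\dots,u_{t-1},y_1',\dots,y_t'$.
\item It solves~\eqref{Eq:Reduced} for $(y_t,\gamma_t)$ over $\mathcal S_t$, with $v_t$ replaced by zero. Call the result $(\alpha^\circ,\lambda^\circ)$.
\item It draws $v_t$ from the orthogonal complement of $\lambda^\circ$ and of all $v_i,\lambda^i$ with $\max\{1,t-W\}\le i<t$.
\item It solves~\eqref{Eq:Reduced} over $\mathcal S_t$ with this $v_t$, obtaining $(\alpha^t,\lambda^t)$. It returns $z^t=(A\alpha^t,y_t''+\gamma_t\lambda^t)$ and $\varphi(z^t)$.
\end{enumerate}
These operations involve only the first $t$ columns of $A$ and $V$. Any $W$ consecutive vectors $v_j$ are orthonormal.

The first $h$ steps use the dummy pair $(0,1)$. We then let $\alpha^0$ be uniform on $\{1,\dots,h\}$, put $z^0=(A\alpha^0,0)$, and start the algorithm at $x^0=(I-\gamma_0H)z^0$. The next $T$ steps answer its calls through~\eqref{Eq:Transfer}, with dummy pairs if it stops early. Step $h+T+1$ uses $(\widehat x,\gamma_0)$, where $\widehat x$ is its output. The last $W$ steps again use dummy pairs. On histories consistent with no instance, we extend the algorithm arbitrarily.

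\begin{lemma}
\label{Lem:Random}
Let $\rho=1/(128\sqrt\ell)$. Some outcome of the draws has all of the following properties:
\begin{enumerate}[label=(\alph*)]
\item $\|a_j-a_i\|_\infty\le12\sqrt{W\ell/n}$ whenever $0<j-i\le W$.
\item For every interval $J\subseteq\{1,\dots,N\}$ with $|J|\le2h$, the vector $v_J\defn\sum_{i\in J}v_i$ satisfies $\|v_J\|_\infty\le\rho$ and $|v_J^\Tsf v_j|\le\rho$ for all $j\notin J$.
\item $|v_j^\Tsf\lambda^t|\le\tau W$ whenever $j>t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $v_j$ is drawn from a subspace of dimension at least $k-2W-1\ge k/2$. Since $\cosh t\le e^{t^2/2}$, the conditional expectation of $\exp(w^\Tsf v_j)$ is at most $\exp(\|w\|_2^2/k)$. Suppose that each $w_j$ is determined before $v_j$ is drawn, and that $\sum_j\|w_j\|_2^2\le B^2$ for a constant $B$. Successive conditioning and Chernoff's bound give
\begin{equation}
\label{Eq:Tail}
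\P\Big[\Big|\sum_jw_j^\Tsf v_j\Big|>4B\sqrt{\ell/k}\Big]\le2e^{-4\ell}\le2n^{-4}.
\end{equation}
By~\eqref{Eq:Parameters}, each $u_j$ is drawn from a subspace of dimension at least $n/2$. The same bound therefore holds for the $u_j$, with $n$ in place of $k$.

For (a), apply it to each coordinate of
\begin{equation}
\label{Eq:Difference}
a_j-a_i=2u_i+3\sum_{i<p<j}u_p+u_j
\end{equation}
with $B^2=9W$. For (b), take $B^2=2h$, for which $4B\sqrt{\ell/k}=\rho$. This covers each coordinate of $v_J$. It also covers $v_J^\Tsf v_j$: if $j$ precedes $J$, use $w_i=v_j$ for $i\in J$, and if $j$ follows $J$, use $w_j=v_J$, whose squared norm is $|J|$. For (c), take $w_j=\lambda^t$ and $B=m\sqrt k$, and note that $4m\sqrt\ell=E/8=\tau W$. There are at most $3n^3$ events, so the total failure probability is at most $6/n<1$.
\end{proof}

We fix such an outcome for the rest of the proof.

\begin{lemma}
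\label{Lem:Consistent}
The answers are correct for the final function: $z^t=\prox_{\gamma_t\varphi}(y_t)$ for $t=1,\dots,N$.
\end{lemma}

\begin{proof}
Write $y,\gamma,\alpha,\lambda$ for $y_t,\gamma_t,\alpha^t,\lambda^t$, and put $\omega=\gamma v_t^\Tsf\lambda$. We first show that $\omega\le2\alpha_t$.

Add the variational inequalities for the two minimizers $\alpha$ and $\alpha^\circ$ over $\mathcal S_t$. Since $v_t^\Tsf\lambda^\circ=0$, the result is
$$(\lambda-\lambda^\circ)^\Tsf V(\alpha-\alpha^\circ)\le-\frac1\gamma\|A(\alpha-\alpha^\circ)\|_2^2.$$
The arguments of $\nabla\psi_\gamma$ that define $\lambda$ and $\lambda^\circ$ differ by $V(\alpha-\alpha^\circ)+\alpha_t^\circ v_t$. Cocoercivity of $\nabla\psi_\gamma$ therefore gives
$$\gamma\|\lambda-\lambda^\circ\|_2^2\le(\lambda-\lambda^\circ)^\Tsf V(\alpha-\alpha^\circ)+\alpha_t^\circ v_t^\Tsf\lambda.$$
We have $\gamma\|\lambda-\lambda^\circ\|_2\ge|\omega|$ and $u_t^\Tsf A(\alpha-\alpha^\circ)=\alpha_t-\alpha_t^\circ$. Combining these facts yields $\omega^2+(\alpha_t-\alpha_t^\circ)^2\le\alpha_t^\circ\omega$, that is,
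$$(\omega-\alpha_t^\circ/2)^2+(\alpha_t-\alpha_t^\circ)^2\le(\alpha_t^\circ/2)^2.$$
Hence $\omega\le\alpha_t^\circ\le2\alpha_t$.

Now consider the partial derivatives of $\Phi$ at $\alpha$,
$$\pi_j=\frac1\gamma a_j^\Tsf(A\alpha-y')+\tau j+v_j^\Tsf\lambda.$$
Optimality over $\mathcal S_t$ means that $\pi_j\ge\sum_i\alpha_i\pi_i$ for $j\le t$. To get optimality over $\mathcal S_N$, it suffices to show that $\pi_j\ge\pi_t$ for $j>t$. The vector $A\alpha-y'$ has inner product $\alpha_t$ with $u_t$ and is orthogonal to all later $u_p$. By~\eqref{Eq:Difference},
$$\pi_j-\pi_t=\frac{2\alpha_t-\omega}{\gamma}+\tau(j-t)+v_j^\Tsf\lambda\ge\tau(j-t)+v_j^\Tsf\lambda.$$
If $j-t\le W$, then $v_j^\Tsf\lambda=0$ by construction. Otherwise the right-hand side is nonnegative by Lemma~\ref{Lem:Random}(c).
\end{proof}

\begin{lemma}
\label{Lem:Slope}
If $z'=A\alpha$ with $\alpha\in\mathcal S_{N-W}$, then $\|Hz+s\|_1>\eps_0$ for every $s\in\partial\varphi(z)$.
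\end{lemma}

\begin{proof}
Suppose that $\xi=Hz+s$ has $\|\xi\|_1\le\eps_0$. Let $X,Y,U$ be independent, with $X$ and $Y$ distributed according to $\alpha$ and $U$ uniform on $\{1,\dots,W\}$. Let $\beta\in\mathcal S_N$ be the law of $X+U$. Put
$$\delta=(A(\beta-\alpha),0),\qquad g=(A\alpha)^\Tsf A(\beta-\alpha).$$
The subgradient inequality gives $\xi^\Tsf\delta\le-\chi g+\varphi(z+\delta)-\varphi(z)$. With the triangle inequality, this implies
\begin{equation}
\label{Eq:Budget}
\chi g+m\|V\alpha\|_1\le m\|V\beta\|_1+\tau W+\eps_0\|\delta\|_\infty+2m\|z''\|_1.
\end{equation}

We first bound the right-hand side. The vector $V\beta$ is a mixture of averages of $W$ orthonormal vectors, so $m\|V\beta\|_1\le m\sqrt{k/W}=E/8$. Also $\tau W=E/8$. Since $A(\beta-\alpha)=\E[a_{X+U}-a_X]$, Lemma~\ref{Lem:Random}(a) gives $\eps_0\|\delta\|_\infty\le E/8$. Finally, $\varphi(z',\cdot)$ is $m$-Lipschitz in the $\ell_1$-norm, so $\|s''\|_\infty\le m$ and $\kappa\|z''\|_1\le mk+\eps_0$. By~\eqref{Eq:Parameters},
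$$2m\|z''\|_1\le\frac{2m^2k^2}{n}+\frac{2mk\eps_0}{n}=\frac{E^2W^2\ell}{2n}+\frac{E^2}{96}\sqrt{\frac Wn}\le\frac E4.$$
The right-hand side of~\eqref{Eq:Budget} is thus at most $5E/8$.

We now show that the left-hand side is at least $E$. Since $\beta$ is an average of shifts of $\alpha$, we have $\alpha^\Tsf\beta\le\|\alpha\|_2^2$. It follows from~\eqref{Eq:Gram} that
\begin{align}
\nonumber g&=9\,\E[\min\{Y,X+U\}-\min\{Y,X\}]+2(\|\alpha\|_2^2-\alpha^\Tsf\beta)\\
\label{Eq:Gain}&\ge9\,\E[\min\{(Y-X)_+,U\}]\ge0.
\end{align}

Suppose first that some interval $J$ with $|J|\le2h$ has $\alpha$-mass at least $1/2$. This always holds in case (ii), where $N-W=2h$. For $j\in J$ we have $v_J^\Tsf v_j=1$, so Lemma~\ref{Lem:Random}(b) gives
$$\rho\|V\alpha\|_1\ge v_J^\Tsf V\alpha\ge\tfrac12-\rho\ge\tfrac14.$$
Hence $m\|V\alpha\|_1\ge m/(4\rho)=E$.

If there is no such interval, we are in case (i) and $\P[|X-Y|<h]<1/2$. By symmetry, $\P[Y-X\ge h]\ge1/4$. Since $\P[U\ge h]\ge1/2$, the bound~\eqref{Eq:Gain} gives $\chi g\ge9h/8\ge E$. Both alternatives contradict~\eqref{Eq:Budget}.
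\end{proof}

\paragraph{Completing the proof.}
Let $x$ be the output or a point returned by a proximal call. By Lemma~\ref{Lem:Consistent}, it corresponds through~\eqref{Eq:Transfer} to some $z^t$ with $t\le N-W$. The diagonal entries of $I-\gamma_0H$ lie in $(0,2]$, so Lemma~\ref{Lem:Slope} gives $\|\nabla f(x)\|_1\ge\eps_0/2$.

It remains to bound the gap. For fixed $z$, the strongly convex function $x\mapsto d(x)+\|x-z\|_2^2/(2\gamma_0)$ has minimizer $(I-\gamma_0H)z$ and minimum $\frac12z^\Tsf Hz$. The function $F$ attains its minimum, since its light block ranges over a compact set and it is coercive in the heavy block. Hence $f$ attains its minimum, $f^\ast=\min F$, and $f(x^0)\le F(z^0)$. Moreover,
$$F(z^0)\le m\sqrt{k/h}+\tau h\le23E\sqrt\ell,\qquad\min F\ge-\frac\chi2\max_j\|a_j\|_2^2\ge-\frac{9\chi N}{2}.$$
The gap is therefore at most $\Delta_0$, where $\Delta_0=15T$ in case (i) and $\Delta_0=23E\sqrt\ell$ in case (ii). Substituting the parameters gives, for absolute constants $c_1,c_2>0$,
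$$
\frac{\|\nabla f(x)\|_1}{\sqrt{\|L\|_1\Delta_0}}\ge\frac{\eps_0}{2\sqrt{3n\Delta_0}}\ge
\begin{cases}
c_1W^{1/2}\ell^{-3/2}T^{-1/2}\ \ge\ c_2\,n^{1/6}\ell^{-3/2}T^{-1/2}&\text{in case (i)},\\[2pt]
c_1n^{1/2}\ell^{-5/4}W^{-3/2}\ \ge\ c_2\,n^{1/2}\ell^{-11/4}T^{-3/2}&\text{in case (ii)}.
\end{cases}
$$
Replacing $d(x)$ and $r(x)$ by $a\,d(x/b)$ and $a\,r(x/b)$ multiplies $L$ by $a/b^2$, the gap by $a$, and gradients by $a/b$. It preserves the ratio above and converts calls one for one. The values $a,b>0$ that turn $(\|L\|_1,\Delta_0)$ into $(\Lambda,\Delta)$ do not depend on the draws. Running the construction against the correspondingly rescaled algorithm proves the theorem. \qed

\subsection{Proof of Theorem~\ref{Thm:Upper}}
\label{Sec:Proof2}

For a positive diagonal matrix $\Theta$, write $\|x\|_\Theta^2=x^\Tsf\Theta x$. The first lemma combines the center-of-gravity method~\cite{Levin1965} with a Gaussian change of measure of the kind used in PAC-Bayesian margin bounds~\cite{Langford2002}. We use the following form of Gr\"unbaum's inequality~\cite{Lovasz2007}: under a log-concave probability density on $\R^n$, every halfspace containing the centroid has probability at least $1/e$.

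\begin{lemma}
\label{Lem:Halving}
Let $q\ge1$. Let $\Theta$ be a known diagonal matrix whose diagonal entries are all at least $1/(10q^2)$, with at most $2q$ of them below $1/(6q)$. Let $w^\ast$ be unknown, and suppose that a query at any $w$ returns a vector $p$ with
\begin{equation}
\label{Eq:Cut}
p^\Tsf(w-w^\ast)\ge\|w-w^\ast\|_2^2+\|p\|_\Theta^2.
\end{equation}
Given a point within Euclidean distance $R$ of $w^\ast$, one can deterministically find a point within distance $R/2$ using $O(q\ln(2q))$ queries.
\end{lemma}

\begin{proof}
By translation and scaling, assume that the given point is $0$ and $R=1$. Let $M=\lceil Cq\ln(2q)\rceil$ for a large absolute constant $C$, and let $\zeta=2\ln(2M)$. Call a coordinate exceptional if its entry of $\Theta$ is below $1/(6q)$. Let $\nu_0$ be the centered Gaussian with independent coordinates, of variance $1$ on exceptional coordinates and $1/(6q\zeta)$ on the others.

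Start from $K_0=\R^n$. For $t=1,\dots,M$, query the centroid $w_t$ of $\nu_0$ restricted to $K_{t-1}$, receive $p_t$, and set
$$K_t=K_{t-1}\cap\{w:p_t^\Tsf(w-w_t)\le0\}.$$
If $p_t=0$, then $w_t=w^\ast$ and we stop. Otherwise Gr\"unbaum's inequality gives $0<\nu_0(K_t)\le(1-1/e)^t$. We return the minimizer $\widehat w$ of
$$Q(w)\defn\max\Big\{\|w\|_2^2-1,\ \max_{t\le M}\big[\|w-w_t\|_2^2+p_t^\Tsf(w-w_t)+\|p_t\|_\Theta^2\big]\Big\}.$$
The function $Q-\|\cdot\|_2^2$ is convex and $Q(w^\ast)\le0$, so $\|w^\ast-\widehat w\|_2^2\le-Q(\widehat w)$. It suffices to show that $Q(\widehat w)\ge-1/4$.

Suppose not. Then $\|\widehat w\|_2\le1$ and, for every $t$,
$$p_t^\Tsf(w_t-\widehat w)\ge\tfrac14+\|p_t\|_\Theta^2\ge\|p_t\|_\Theta.$$
Let $\nu_1$ be the Gaussian with mean $\widehat w$ and independent coordinates, of variance $1/(10q^2\zeta)$ on exceptional coordinates and $1/(6q\zeta)$ on the others. Its covariance is at most $\Theta/\zeta$. Each cut is therefore violated with $\nu_1$-probability at most $e^{-\zeta/2}=1/(2M)$, so $\nu_1(K_M)\ge1/2$. The data-processing inequality for the event $K_M$ and the formula for the relative entropy of Gaussians give
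$$\frac M5-\ln2\le\frac12\ln\frac1{\nu_0(K_M)}-\ln2\le\mathsf{KL}(\nu_1\,\|\,\nu_0)\le3q\zeta+q\ln(10q^2\zeta).$$
The right-hand side is $O(q\ln(2q)+q\ln C)$, which is a contradiction for large $C$.
\end{proof}

Let $D$ be the diagonal matrix with entries $D_i=L_i+\Lambda/n$. Its trace is $2\Lambda$, so the Cauchy--Schwarz inequality gives
\begin{equation}
\label{Eq:Norms}
\|\xi\|_1\le\sqrt{2\Lambda}\,\|\xi\|_{D^{-1}}.
\end{equation}
The next lemma obtains cuts of the form~\eqref{Eq:Cut} from the Douglas--Rachford residual~\cite{Lions1979}.

\begin{lemma}
\label{Lem:Subproblem}
Let $0<\mu\le1$ and $q=(n/\mu)^{1/3}$. Let $b$ be a known function that is $\mu$-strongly convex and $2$-smooth in the norm $\|\cdot\|_D$, and let $z^\ast$ minimize $b+r$. Given $x$ with $\|x-z^\ast\|_D\le R$ and given $0<\eta\le R$, one can find $z$ and $s\in\partial r(z)$ with $\|\nabla b(z)+s\|_{D^{-1}}\le\eta$ using $O(q\ln(2q)\ln(2qR/\eta))$ calls.
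\end{lemma}

\begin{proof}
Set $\gamma=q^2/\Lambda$ and $y^\ast=z^\ast+\gamma\nabla b(z^\ast)$. For $y\in\R^n$, let $w=\prox_{\gamma b}(y)$, so that $y=w+\gamma\nabla b(w)$. One call gives
$$z=\prox_{\gamma r}(w-\gamma\nabla b(w)),\qquad g=w-z,\qquad s=g/\gamma-\nabla b(w)\in\partial r(z).$$
Put $\delta=w-z^\ast$ and $\sigma=\nabla b(w)-\nabla b(z^\ast)$, so that $y-y^\ast=\delta+\gamma\sigma$. Since $-\nabla b(z^\ast)\in\partial r(z^\ast)$, monotonicity of $\partial r$ gives $(g-\gamma\sigma)^\Tsf(\delta-g)\ge0$. Equivalently,
\begin{equation}
\label{Eq:Monotone}
g^\Tsf(y-y^\ast)\ge\|g\|_2^2+\gamma\sigma^\Tsf\delta.
\end{equation}
Strong convexity and cocoercivity give $\sigma^\Tsf\delta\ge\frac\mu2\|\delta\|_D^2+\frac14\|\sigma\|_{D^{-1}}^2$. Applying the Cauchy--Schwarz inequality in each coordinate, we obtain
\begin{equation}
\label{Eq:Theta}
\gamma\sigma^\Tsf\delta\ge\|y-y^\ast\|_\Theta^2,\qquad\text{where}\qquad\Theta_{ii}\defn\Big(\frac{2}{\mu\gamma D_i}+4\gamma D_i\Big)^{-1}.
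\end{equation}
We have $\mu\gamma D_i\ge\mu q^2/n=1/q$ and $\sum_i\gamma D_i=2q^2$. Hence $\Theta_{ii}\ge1/(10q^2)$ for all $i$. Also $\Theta_{ii}\ge1/(6q)$ unless $\gamma D_i>q$, which happens for at most $2q$ indices. By~\eqref{Eq:Monotone} and~\eqref{Eq:Theta}, Lemma~\ref{Lem:Halving} applies to the variable $\Theta^{1/2}y$ with the response $p=\Theta^{-1/2}g$.

Start from $y=x+\gamma\nabla b(x)$. By~\eqref{Eq:Theta} and smoothness, $\|y-y^\ast\|_\Theta^2\le2\gamma R^2$. After $j$ halvings, make one more call at the current $y$. Then~\eqref{Eq:Monotone} gives
$$\|g\|_2\le\|y-y^\ast\|_2\le2^{-j}\sqrt{20\gamma}\,qR.$$
Since $1/q\le\gamma D_i\le2q^2$,
$$\|\nabla b(z)+s\|_{D^{-1}}\le\frac1\gamma\|g\|_{D^{-1}}+2\|g\|_D\le\frac{4q}{\sqrt\gamma}\|g\|_2\le18q^2R\,2^{-j}.$$
It suffices to take $j=\lceil\log_2(18q^2R/\eta)\rceil$.
\end{proof}

By Assumption~\ref{As:Class}(b), the function $d+\frac12\|\cdot\|_D^2$ is convex and $2$-smooth in $\|\cdot\|_D$. Expanding the cocoercivity inequality for its gradient gives
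\begin{equation}
\label{Eq:Lipschitz}
\|\nabla d(x)-\nabla d(z)\|_{D^{-1}}\le\|x-z\|_D.
\end{equation}
Let $\bar S=\lceil100S\rceil$ and $\eta=\sqrt{\Delta/\bar S}$. In view of~\eqref{Eq:Norms}, it is enough to find $z$ and $s\in\partial r(z)$ with $\|\nabla d(z)+s\|_{D^{-1}}\le7\eta$, because $7\sqrt{2\Lambda}\,\eta\le\eps$.

\paragraph{Part (i).}
Starting from $x^0$, perform $\bar S$ steps of the following form. At the current point $x$, apply Lemma~\ref{Lem:Subproblem} with
$$b(z)=\nabla d(x)^\Tsf z+\tfrac12\|z-x\|_D^2,\qquad\mu=1,\qquad R=2\sqrt\Delta,$$
and move to the resulting point. For any $z$ and $s\in\partial r(z)$, write $e=\nabla b(z)+s$. Assumption~\ref{As:Class}(b) and convexity of $r$ give
\begin{equation}
\label{Eq:Descent}
f(z)\le f(x)+e^\Tsf(z-x)-\tfrac12\|z-x\|_D^2\le f(x)+\|e\|_{D^{-1}}^2-\tfrac14\|z-x\|_D^2.
\end{equation}
At $z^\ast$ we may take $e=0$, so $\|z^\ast-x\|_D^2\le2(f(x)-f^\ast)$. Each completed step increases $f$ by at most $\eta^2$. By induction, $f(x)-f^\ast\le2\Delta$ throughout, which justifies the choice of $R$.

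Summing~\eqref{Eq:Descent} shows that the shortest step satisfies $\|z-x\|_D^2\le8\Delta/\bar S=8\eta^2$. For that step,~\eqref{Eq:Lipschitz} gives
$$\|\nabla d(z)+s\|_{D^{-1}}\le\eta+2\|z-x\|_D\le7\eta.$$
Each of the $\bar S$ steps uses $O(n^{1/3}\ln^2(2nS))$ calls.

\paragraph{Part (ii).}
Apply Lemma~\ref{Lem:Subproblem} once, from $x^0$, with
$$\mu=1/\bar S,\qquad b(z)=d(z)+\tfrac\mu2\|z-x^0\|_D^2,\qquad R=\sqrt{2\Delta/\mu}.$$
This radius is valid because $\frac\mu2\|z^\ast-x^0\|_D^2\le f(x^0)-f(z^\ast)\le\Delta$. Strong convexity of $b+r$ gives $\mu\|z-z^\ast\|_D\le\eta$. Therefore
$$\|\nabla d(z)+s\|_{D^{-1}}\le\eta+\mu\|z-x^0\|_D\le2\eta+\mu R\le4\eta.$$
Here $q=(n\bar S)^{1/3}$ and $R/\eta=\sqrt2\,\bar S$, so the number of calls is $O((nS)^{1/3}\ln^2(2nS))$. \qed

\begin{thebibliography}{99}

\bibitem{Beck2017}
A.~Beck, {\em First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{Bernstein2018}
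J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar, ``signSGD: Compressed optimisation for non-convex problems,'' in {\em Proc. Int. Conf. Machine Learning (ICML)}, 2018.

\bibitem{Xu2018}
X.~Xu and U.~S. Kamilov, ``signProx: One-bit proximal algorithm for nonconvex stochastic optimization,'' arXiv:1807.08023, 2018.

\bibitem{Chouzenoux2014}
E.~Chouzenoux, J.-C. Pesquet, and A.~Repetti, ``Variable metric forward--backward algorithm for minimizing the sum of a differentiable function and a convex function,'' {\em J. Optim. Theory Appl.}, vol.~162, pp.~107--132, 2014.

\bibitem{Friedlander2016}
M.~P. Friedlander and G.~Goh, ``Efficient evaluation of scaled proximal operators,'' arXiv:1603.05719, 2016.

\bibitem{Becker2018}
S.~Becker, J.~Fadili, and P.~Ochs, ``On quasi-Newton forward--backward splitting: Proximal calculus and convergence,'' arXiv:1801.08691, 2018.

\bibitem{Lions1979}
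P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' {\em SIAM J. Numer. Anal.}, vol.~16, pp.~964--979, 1979.

\bibitem{Giselsson2017}
P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' {\em IEEE Trans. Autom. Control}, vol.~62, pp.~532--544, 2017.

\bibitem{Carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' {\em Math. Program.}, vol.~184, pp.~71--120, 2020.

\bibitem{Woodworth2016}
B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in {\em Proc. Advances in Neural Information Processing Systems}, 2016.

\bibitem{Hamaguchi2026}
H.~Hamaguchi, N.~Marumo, and A.~Takeda, ``The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness,'' arXiv:2612.32206, 2026.

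\bibitem{Tao2026}
H.~Tao, D.~Yu, and L.~Zhang, ``When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds,'' arXiv:2605.06615, 2026.

\bibitem{Liu2023}
Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang, ``Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization,'' arXiv preprint, 2023.

\bibitem{Guzman2015}
C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' {\em J. Complexity}, vol.~31, pp.~1--14, 2015.

\bibitem{Loginov2026}
T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh, ``The complexity of convex optimization with mismatched geometry,'' arXiv:2609.32910, 2026.

\bibitem{Nemirovsky1983}
A.~S. Nemirovsky and D.~B. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Jaggi2013}
M.~Jaggi, ``Revisiting Frank--Wolfe: Projection-free sparse convex optimization,'' in {\em Proc. Int. Conf. Machine Learning (ICML)}, 2013.

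\bibitem{Levin1965}
A.~Yu. Levin, ``On an algorithm for the minimization of convex functions,'' {\em Soviet Math. Dokl.}, vol.~6, pp.~286--290, 1965.

\bibitem{Langford2002}
J.~Langford and J.~Shawe-Taylor, ``PAC-Bayes and margins,'' in {\em Proc. Advances in Neural Information Processing Systems}, 2002.

\bibitem{Lovasz2007}
L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' {\em Random Structures \& Algorithms}, vol.~30, pp.~307--358, 2007.

\end{thebibliography}
\end{document}
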